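# How Distributed Synthesis in Continuous Time Depends on Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hermanns, Krčál and Vester introduced distributed interactive Markov chains and proved that synthesis of local strategies for reachability is undecidable in them. We fix such a system, multiply the rates of one module by a real factor $\lambda>0$, and determine exactly how the answers can vary with $\lambda$. The sets of factors at which the target can be reached almost surely are precisely the effectively analytic sets, and each of them arises from two players who never synchronise. A finite system may thus be winnable only for $\lambda=\pi$, only for irrational $\lambda$, or on a set that is not Borel. The value, as a function of $\lambda$, is either identically zero, or lower semicomputable and bounded below by a power of $\lambda/(1+\lambda)^2$. Every such function into $[0,1]$ arises with two players.

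## 1 Introduction

The components of a distributed system seldom run at exactly the speeds assumed in its design. One would like to know what a synthesis result for the nominal system says about the system in which one component is a little faster or slower.

We study this question for the *distributed interactive Markov chains* (distributed IMCs) of Hermanns, Krčál and Vester [11]. Each player controls a finite module with exponentially distributed delays and sees only that module's timed history. Together the players try to reach a set of global states. The *existence* problem asks whether a given probability can be attained, and the *value* problem whether it can be approached. A problem is *qualitative* if that probability is 1. By [11], all these problems are undecidable for two players, except qualitative existence, for which undecidability is shown with three.

In this model the scheduler that interleaves the modules has no influence on reachability [11, Theorem 1]. The order of events is governed by the rates instead. For qualitative existence one might expect the rates to be irrelevant too, because almost-sure reachability in a partially observable Markov decision process (POMDP) depends only on which transitions are possible [1]. The following example shows how speed could matter.

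**Example 1.** Two devices count their own ticks, which arrive at rates $1$ and $\lambda$. The first is awake when its count equals $k!$ for some $k\ge2$. The second is awake when its count is within $k!/k$ of such a number. If $\lambda=1$, they are almost surely awake together at some time. If $\lambda\ne1$, the counts drift apart, and with positive probability this never happens.

These devices have infinitely many states. We show that finite modules can *force* their players to behave in this way, and can prescribe which speeds the players may aim for.

**Our contribution.** Let the last module of a distributed IMC run at $\lambda$ times its nominal speed, where $\lambda$ is known to the players. We prove three exact characterisations.

1. The sets of speeds at which the players can win almost surely are the effectively analytic sets. Two copies of one module, with no common action, suffice.
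2. The value functions are the zero function and the lower semicomputable functions $f:(0,\infty)\to[0,1]$ with $f(\lambda)\ge(\lambda/(1+\lambda)^2)^m$ for some $m$. Two players suffice, and only one of them needs to make decisions.
3. The sets of speeds at which the value is 1 are the effective $G_\delta$ sets.

The necessary conditions hold for any number of players. With one player, changing the speed only rescales time, so two is the least number possible. As a by-product, we raise the undecidability results of [11] for distributed IMCs to their exact degrees. This includes the two-player qualitative existence problem, for which [11] gives EXPTIME-hardness.

| | One player | Two or more players |
|---|---|---|
| Speeds with an almost-sure win | all or none | any effectively analytic set |
| Speeds with value 1 | all or none | any effective $G_\delta$ set |
| Value as a function of speed | constant | any function as in item 2 |

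*Table 1. Possible dependence on the speed of one module.*

## 2 Distributed IMCs with a Speed Parameter

We write $\mathbb N=\{1,2,\dots\}$, $\mathbb N_0=\mathbb N\cup\{0\}$ and $\Delta_\ell=\{s\in\mathbb R^\ell:0<s_1<\dots<s_\ell\}$. The model is that of [11].

**Definition 1.** A *module* has finite sets of states and actions, an initial state, action transitions $s\overset{a}{\hookrightarrow}s'$, and finitely many delay transitions $s\overset{\rho}{\rightsquigarrow}s'$ with rational rates $\rho>0$. A *distributed IMC* $\mathcal G$ is a tuple of modules, one for each player. The *participants* of an action are the players whose action sets contain it. An action with one participant is *private*.

We keep two standing assumptions of [11]. Every action has a participant in whose module it lies on no cycle of action transitions. Every state without a delay transition has action transitions, all of them private.

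### 2.1 Strategies and plays

At the start, and after each transition in which it takes part, a player commits to an action transition leaving its local state, if there is one. The commitment stands until that player's next transition. An action is *enabled* if all its participants are committed to transitions with that label. If some action is enabled, a scheduler selects one, and its participants move in zero time. Otherwise the delay transitions of all modules race, with independent exponential delays, and the first is taken.

A player's *local history* lists its own states, commitments and transition labels, with the absolute times of the transitions. A *strategy* is a Borel map from local histories to distributions over the available commitments. A *profile* $\sigma$ has one strategy for each player.

For a set $T$ of global states, $\Diamond T$ is the event that the play spends a positive amount of time in $T$. Its probability is the same under all schedulers [11, Theorem 1]. We fix the scheduler that takes the first enabled action in some fixed order. In our constructions at most one action is ever enabled.

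### 2.2 Synthesis at a given speed

Let $\Pr^\sigma_\lambda$ be the law of the play when all rates of the last module are multiplied by $\lambda\in(0,\infty)$. For fixed $\mathcal G$ and $T$, put
$$\mathrm{val}(\lambda)=\sup_\sigma \Pr\nolimits^\sigma_\lambda(\Diamond T),\qquad \mathrm{Win}_r=\{\lambda:\exists\sigma\ \Pr\nolimits^\sigma_\lambda(\Diamond T)\ge r\}.$$
Given $\mathcal G$, $T$ and a rational $r$, the existence problem asks whether $1\in\mathrm{Win}_r$, and the value problem asks whether $\mathrm{val}(1)\ge r$.

We use standard effective notions [15]. Basic open sets are rational open intervals, cylinders in $\mathbb N^{\mathbb N}$, and products of these.

- A set is *effectively open* if it is a recursively enumerable (r.e.) union of basic open sets.
- An *effective $G_\delta$* set is the intersection of a computable sequence of effectively open sets.
- A set $A\subseteq(0,\infty)$ is *effectively analytic* if it is the projection of the complement of an effectively open subset of $(0,\infty)\times\mathbb N^{\mathbb N}$.
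- A function $f$ is *lower semicomputable* if $\{(\lambda,r):f(\lambda)>r\}$ is effectively open.

As inputs and outputs of algorithms, these objects are given by programs for the enumerations.

## 3 Necessary Conditions

We begin with the restrictions that every system obeys. The next two sections show that there are no others on $\mathrm{Win}_1$ or on $\mathrm{val}$.

**Proposition 1.** *For every distributed IMC, target set and rational $r$:*

1. *$\mathrm{val}$ is lower semicomputable;*
2. *either $\mathrm{val}\equiv0$, or there is $m\in\mathbb N$ with $\mathrm{val}(\lambda)\ge(\lambda/(1+\lambda)^2)^m$ for all $\lambda$;*
3. *$\mathrm{Win}_r$ is effectively analytic.*

*The descriptions in 1 and 3 can be computed from the data.*

*Proof sketch.* The probability of winning within a bounded horizon is continuous in the profile for a suitable $L^1$ distance, and rational step functions are dense for this distance. The value is therefore a supremum of computable functions, and a profile can be coded by a Cauchy sequence. For item 2, the players follow one fixed path to the target. Appendix A has the full proof.

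## 4 Winning Speeds

**Theorem 1.** *A set $A\subseteq(0,\infty)$ equals $\mathrm{Win}_1$ for some distributed IMC and target set if and only if it is effectively analytic. In that case one can compute such a system from $A$ in which*

- *there are two players and no common action,*
- *the two modules differ only in the name of their private action, and*
- *the value is 1 at every speed.*

For instance, $A$ may be $\{\pi\}$, the positive rationals, or the positive irrationals. Some effectively analytic sets are not Borel [15].

Necessity is Proposition 1. For sufficiency, we first express $A$ through tilings and a random walk. We then build modules that force the players to follow a tiling. The theorem is immediate from Propositions 2 and 3 below.

### 4.1 From analytic sets to tilings

Let $e_1=(1,0)$ and $e_2=(0,1)$.

**Definition 2.** A *tiling system* has a finite set $D$ of tiles, relations $H,V\subseteq D^2$, a seed $d_0\in D$, and nonempty sets $F_1,F_2\subseteq D$. A *tiling* is a map $\tau:\mathbb N_0^2\to D$ with $\tau(0,0)=d_0$ such that, for all $x$,
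$$(\tau(x),\tau(x+e_1))\in H,\qquad(\tau(x),\tau(x+e_2))\in V.$$
Its *meeting set* is $Z(\tau)=\{(i,j):\tau(i,0)\in F_1,\ \tau(j,0)\in F_2\}$.

The *$\lambda$-walk* on $\mathbb N_0^2$ takes independent steps, equal to $e_1$ with probability $1/(1+\lambda)$ and to $e_2$ otherwise. It records the successive values of two Poisson counters with rates $1$ and $\lambda$.

**Proposition 2.** *From an effectively analytic set $A$ one can compute a tiling system that has at least one tiling and satisfies the following.*

1. *If $\lambda\in A$, there is a tiling $\tau$ such that the $\lambda$-walk visits $Z(\tau)$ almost surely from every starting point.*
2. *If $\lambda\notin A$, then for every tiling $\tau$ the $\lambda$-walk from the origin avoids $Z(\tau)$ with positive probability.*

*Proof sketch.* The bottom row marks sparse windows as in Example 1. Their positions encode intervals shrinking to a number $x$, together with a witness for $x\in A$. The other rows run a Turing machine that checks this encoding. The walk can be sure to hit a window only if there are infinitely many and $x=\lambda$. Appendix B has the full proof.

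### 4.2 From tilings to distributed IMCs

**Proposition 3.** *From a tiling system one can compute a target set and a two-player distributed IMC, whose modules have no common action and differ only in the name of their private action, such that the following hold for every $\lambda$.*

1. *If for some tiling $\tau$ the $\lambda$-walk visits $Z(\tau)$ almost surely from every starting point, then $\lambda\in\mathrm{Win}_1$.*
2. *If there is a tiling, then $\mathrm{val}(\lambda)=1$.*
3. *If $\lambda\in\mathrm{Win}_1$, then for some tiling $\tau$ the $\lambda$-walk from the origin visits $Z(\tau)$ almost surely.*

**The modules.** Each player is randomly made a *runner* or a *tester*. A runner moves along the bottom row forever. A tester moves randomly through the quadrant and eventually stops. After each move the player names a tile. The module remembers only the last tile and the position modulo 4.

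Formally, let $z$ range over $\mathbb Z_4^2$ and $d$ over $D$. The initial state is $(\mathsf{start},0,d_0)$, and the delay transitions are as follows.

| From | To | Rate of each |
|---|---|---|
| $(\mathsf{start},0,d_0)$ | $(\mathsf{run},0,d_0)$, $(\mathsf{test},0,d_0)$ | $1/2$ |
| $(\mathsf{run},z,d)$ | $(\mathsf{run},z+e_1)$ | $1$ |
| $(\mathsf{test},z,d)$ | $(\mathsf{test},z+e_1)$, $(\mathsf{test},z+e_2)$, $(\mathsf{check},z,d)$ | $1/3$ |
| $(\mathsf{check},z,d)$ | $\mathsf{dead}$ | $1$ |
| $\mathsf{dead}$ | $\mathsf{dead}$ | $1$ |

From a state $(\rho,z)$, the private action leads to $(\rho,z,d)$ for any $d\in D$.

We call delay transitions *ticks*. The ticks of the two players form independent Poisson processes with rates $1$ and $\lambda$. Neither their times nor the roles and moves they produce depend on the tiles named. A player's *position* in $\mathbb N_0^2$ is the sum of its moves, and is determined by its local history. Distances are taken in the maximum norm.

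**The target.** States $(\rho_1,z_1,d_1)$ of player 1 and $(\rho_2,z_2,d_2)$ of player 2 are in *conflict* if

- $z_2=z_1$ and $d_1\ne d_2$, or
- $z_2=z_1+e_1$ and $(d_1,d_2)\notin H$, or
- $z_2=z_1+e_2$ and $(d_1,d_2)\notin V$.

The target $T$ consists of the pairs of triples that satisfy one of these conditions:

- **(T1)** $\rho_1=\rho_2=\mathsf{run}$, $d_1\in F_1$ and $d_2\in F_2$;
- **(T2)** $(\rho_1,\rho_2)\ne(\mathsf{run},\mathsf{run})$, and some coordinate of $z_2-z_1$ equals 2;
- **(T3)** $\mathsf{check}\in\{\rho_1,\rho_2\}$, and there is no conflict.

No action is available in these states, so almost surely every visit to $T$ has positive duration.

*Proof of Proposition 3.* **Item 1.** Let each player name $\tau(x)$ at position $x$.

Suppose both become runners. Once both have left $\mathsf{start}$, their horizontal coordinates perform a $\lambda$-walk. It almost surely visits $Z(\tau)$, and then (T1) holds.

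Otherwise some player is a tester. Consider the first time that a player enters $\mathsf{check}$, which is almost surely finite. If the positions have been at distance 2 by then, (T2) has held. If not, their difference lies in $\{-1,0,1\}^2$ and is determined by $z_2-z_1$. Since $\tau$ is a tiling, there is no conflict, and (T3) holds.

**Item 2.** Fix a tiling $\tau$ and $N\in\mathbb N$. Player $j$ names $\tau(x)$ if $\|x\|\le N$, and a tile of $F_j$ otherwise. Two runners then reach (T1) almost surely. A given tester stops after fewer than $N$ moves with probability $1-(2/3)^N$. In that case the preceding argument applies, since it uses only positions within distance 1 of this tester. Let $N\to\infty$.

**Item 3.** Let $\sigma$ win almost surely. Its choices may be random and may depend on all observed times. We show that, along certain routes, they almost surely depend on the position alone.

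The *test route* to $(i,k)$ consists of becoming a tester, making $k$ moves $e_2$, and then making $i$ moves $e_1$. The *run route* to $(i,0)$ consists of becoming a runner and making $i$ moves.

Let $\alpha$ be a route with $\ell$ ticks and let $s\in\Delta_\ell$. Denote by $\varphi^j_\alpha(s)$ the distribution of the tile that player $j$ holds after following $\alpha$ with tick times $s$. Each of its entries is a finite sum of products of values of $\sigma_j$, so it is Borel in $s$. Given both players' ticks, their tiles are independent.

Let player 1 follow a route $\alpha$ to $x$ and player 2 a route $\beta$ to $x'$, not both run routes, with $\ell$ and $\ell'$ ticks. Call $(s,s')\in\Delta_\ell\times\Delta_{\ell'}$ *close* if all the times are distinct and the two positions stay within distance 1 throughout. Closeness depends only on the order of the times, so the close pairs form an open set.

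*Claim. For almost every close $(s,s')$, independent tiles drawn from $\varphi^1_\alpha(s)$ and $\varphi^2_\beta(s')$ produce a conflict with probability 0.*

Consider the event that the first $\ell+\ell'$ ticks of the system are those of $\alpha$ and $\beta$. On this event, the times $(s,s')$ have a density proportional to $e^{-(1+\lambda)\max(s_\ell,s'_{\ell'})}$, which is positive everywhere. If the claim fails, then with positive probability the routes are followed with close times and end in a conflict. With positive conditional probability, the next two ticks take one tester to $\mathsf{check}$ and then to $\mathsf{dead}$.

Such a play never visits $T$. Condition (T1) needs two runners, (T2) fails by closeness, (T3) fails by the conflict, and no target state contains $\mathsf{dead}$. This contradiction proves the claim.

*The tiles do not depend on time.* Take $x'=x$, so that both routes have the same moves. Every pair with
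$$s_1<s'_1<s_2<s'_2<\dots<s_\ell<s'_\ell$$
is close. Each $s\in\Delta_\ell$ occurs in such a pair, and so does each $s'\in\Delta_\ell$. Choose open boxes $B\ni s$ and $B'\ni s'$ such that all pairs in $B\times B'$ are close. The claim gives
$$\int_B\varphi^1_\alpha(u)(d)\,du\cdot\int_{B'}\varphi^2_\beta(u)(d')\,du=0\qquad\text{for all }d\ne d'.$$
Each factor is positive for some tile. Hence there is a single tile on which $\varphi^1_\alpha$ is concentrated almost everywhere in $B$, and $\varphi^2_\beta$ almost everywhere in $B'$. Overlapping boxes give the same tile, and $\Delta_\ell$ is connected. Both functions are therefore concentrated on one and the same tile almost everywhere in $\Delta_\ell$.

Let $\tau(x)$ be this tile when both routes are test routes. Pairing a run route with a test route shows that a runner at $(i,0)$ almost surely holds $\tau(i,0)$, whichever player it is.

*The map $\tau$ is a tiling.* Clearly $\tau(0,0)=d_0$. Consider the test routes to $x$ and $x'$. If $x'=x+e_1$, alternate the ticks and give player 2 one more at the end. If $x'=x+e_2$, alternate until player 1 has no vertical move left and both are level, give player 2 its extra vertical move, and alternate the horizontal moves. In both cases the close pairs form a nonempty open set. By the claim, $\tau(x)$ and $\tau(x')$ satisfy $H$ or $V$, respectively.

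*The walk visits $Z(\tau)$.* With positive probability the first two ticks make both players runners, and $T$ is not visited before that. Afterwards only (T1) can hold. Almost surely it holds exactly when the pair of horizontal coordinates is in $Z(\tau)$. This pair is a $\lambda$-walk from the origin, and $\sigma$ wins almost surely. ∎

**Remark 1.** After adding the unused "do nothing" actions, these systems are *non-urgent* in the sense of [11, Definition 4]. The decidability result [11, Theorem 4] does not apply to them. It concerns the value problem for targets made of synchronisation states.

## 5 Value Functions

The systems of Section 4 have constant value. With handshakes, the value can vary as much as Proposition 1 permits.

**Theorem 2.** *A function $f:(0,\infty)\to[0,1]$ equals $\mathrm{val}$ for some distributed IMC and target set if and only if either $f\equiv0$, or $f$ is lower semicomputable and, for some $m\in\mathbb N$,*
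$$f(\lambda)\ge\Big(\frac{\lambda}{(1+\lambda)^2}\Big)^m\qquad\text{for all }\lambda.$$
*Two players suffice, of whom the second never has two action transitions to choose from. For nonzero $f$, the system can be computed from $f$ and $m$.*

Necessity is Proposition 1, and the empty target gives $f\equiv0$. For the remaining case we use a race between the two modules as a coin. Throughout this section,
$$p=\frac{\lambda}{1+\lambda},\qquad q=1-p,\qquad\text{so that}\quad pq=\frac{\lambda}{(1+\lambda)^2}.$$
The deciding player takes part in each race and sees its outcome. The main difficulty is to keep that player from profiting by discarding unlucky tosses.

### 5.1 Reduction from coin games

**Definition 3.** A *coin game* has a finite alphabet $\Lambda$, a finite set $Q$ of hidden states with an initial state and an absorbing state $\mathsf{win}$, and rational stochastic matrices $M_{a,\xi}$ on $Q$, for $a\in\Lambda$ and $\xi\in\{\mathsf{heads},\mathsf{tails}\}$. In each step a controller names a letter $a$. Then a fresh coin $\xi$ shows heads with probability $p$, and the hidden state moves according to $M_{a,\xi}$. The controller sees only the letters and coins. The *value* at $p$ is the supremum of the probabilities of reaching $\mathsf{win}$.

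**Proposition 4.** *From a coin game one can compute a two-player distributed IMC and a target set whose value at $\lambda$ is the value of the game at $p$. Player 2 has at most one action transition in each state.*

*Proof.* Let $\Lambda=\{a_0,\dots,a_{k-1}\}$. The common actions are the letters, $\mathsf{heads}$ and $\mathsf{tails}$. Player 1 also has a private action $\mathsf{choose}$. It starts in $\mathsf{idle}$ and has, for each $a\in\Lambda$, the transitions
$$\mathsf{idle}\overset{1}{\rightsquigarrow}\mathsf{pick}\overset{\mathsf{choose}}{\hookrightarrow}\mathsf{say}_a\overset{a}{\hookrightarrow}\mathsf{race}\overset{\mathsf{heads}}{\hookrightarrow}\mathsf{idle},\qquad \mathsf{race}\overset{1}{\rightsquigarrow}\mathsf{first}\overset{\mathsf{tails}}{\hookrightarrow}\mathsf{idle}.$$
Player 2 stores the hidden state $x$ and reads letters with the round-robin device of [11, Proposition 1]. Its transitions are
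$$(x,i)\overset{1}{\rightsquigarrow}(x,i+1\bmod k),\qquad (x,i)\overset{a_i}{\hookrightarrow}(x,a_i,\mathsf{race}),$$
$$(x,a,\mathsf{race})\overset{\mathsf{tails}}{\hookrightarrow}(x,a,\mathsf{tails}),\qquad(x,a,\mathsf{race})\overset{1}{\rightsquigarrow}(x,a,\mathsf{first})\overset{\mathsf{heads}}{\hookrightarrow}(x,a,\mathsf{heads}).$$
In addition, there is a delay transition from $(x,a,\xi)$ to $(x',0)$ of rate $M_{a,\xi}(x,x')$ whenever this entry is positive. Player 2 starts in $(x,0)$ with $x$ the initial hidden state. The $\mathsf{say}$ and $\mathsf{first}$ states get delay self-loops of rate 1. The target consists of the global states with $x=\mathsf{win}$.

Under every strategy, each step is almost surely completed. After the handshake on a letter, player 1 is committed to $\mathsf{heads}$ and player 2 to $\mathsf{tails}$. The player whose delay ends first switches, and a handshake follows at once. It is $\mathsf{heads}$ with probability $p$, independently of the past.

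The component $x$ affects neither the available actions nor the rates at which the other components change. We can therefore generate the play without $x$ first, and then fill in $x$ using the matrices. So the winning probability is determined by the law of the sequence of letters and coins, just as in the coin game. Each coin is fresh, so this law is that of a randomised controller. Conversely, player 1 can imitate any controller. ∎

### 5.2 A coin game with a prescribed value

Fix a nonzero $f$ and $m$ as in Theorem 2. We work with the scaled odds against winning,
$$\theta(p)=(pq)^m\,\frac{1-f(\lambda)}{f(\lambda)}.$$
The lower bound on $f$ gives $0\le\theta<1$. We need two lemmas, both proved in Appendix C. The first writes $\theta$ as an infimum of functions that a controller can realise by betting on the coin.

**Lemma 1.** *From $f$ and $m$ one can compute an r.e. set $R\subseteq\mathbb Q_{>0}^3$ such that, for all $p\in(0,1)$,*
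$$\theta(p)=\inf\{c_0\,p^{-s}q^{-t}+c_1 2^{-s}+c_2 2^{-t}\ :\ c\in R,\ s,t\in\mathbb N_0\}.$$

The second lemma lets a finite automaton confine the controller to $R$. A *series* over an alphabet $\Gamma$ is a function $w_1\cdots w_\ell\mapsto\mu M_{w_1}\cdots M_{w_\ell}\eta$, where the vectors $\mu,\eta$ and the matrices $M_a$ have nonnegative rational entries. In other words, it is computed by a finite automaton with nonnegative rational weights.

**Lemma 2.** *From an r.e. set $R\subseteq\mathbb Q_{>0}^3$ one can compute series $g$ and $b=(b_0,b_1,b_2)$ over some alphabet $\Gamma$ with the following properties.*

1. *Every $c\in R$ is a limit of vectors $b(w)/g(w)$ with $g(w)>0$.*
2. *Let $\vartheta\in[0,1]$, and let $\alpha\in\mathbb R^3_{\ge0}$ have $\alpha_0\ge1$. If $\alpha\cdot c\ge\vartheta$ for all $c\in R$, then $\alpha\cdot b(w)\ge\vartheta\,g(w)$ for all words $w$.*

**The game.** Apply Lemma 2 to the set from Lemma 1. Represent the four series by one automaton with a single initial state of weight 1 and four final vectors. Choose a positive integer $K$ that bounds all row sums of its matrices and all entries of the sum of its final vectors.

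The alphabet consists of $\Gamma$, a bet on heads, a bet on tails, and a letter $\mathsf{end}$. The game proceeds in rounds of three phases, and a letter that does not belong to the current phase counts as $\mathsf{end}$. A hidden token starts on the initial state of the automaton. Its places $\mathsf{win}$ and $\mathsf{lose}$ are absorbing.

1. **Writing.** The controller plays a word $w\in\Gamma^*$ and then $\mathsf{end}$. Coins are ignored. The token follows the automaton with all weights divided by $K$, and the missing probability goes to a place $\mathsf{void}$. On $\mathsf{end}$, the four final vectors are used in the same way. With $\kappa=K^{-|w|-1}$, the token is then on $\mathsf{goal}$, $\mathsf{lose}$, $\mathsf{risk}_1$ or $\mathsf{risk}_2$ with respective probabilities
$$\kappa g(w),\quad\kappa b_0(w),\quad\kappa b_1(w),\quad\kappa b_2(w),$$
and on $\mathsf{void}$ otherwise.
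2. **Betting.** The controller plays any number of bets and then $\mathsf{end}$. A wrong bet ends the round immediately. A correct bet on heads moves a token on $\mathsf{risk}_1$ to $\mathsf{void}$ with probability $1/2$. A correct bet on tails does the same for $\mathsf{risk}_2$. On $\mathsf{end}$, a token on $\mathsf{risk}_1$ or $\mathsf{risk}_2$ moves to $\mathsf{lose}$.
3. **Collecting.** For $2m$ steps the letters are ignored. If the coins show $m$ heads followed by $m$ tails, a token on $\mathsf{goal}$ moves to $\mathsf{win}$.

When a round ends, an unabsorbed token returns to the initial state. Finitely many states suffice to store the token, the phase and the progress of phase 3, so this is a coin game.

Note that the loss $\kappa b_0(w)$ is incurred before any relevant coin is tossed. The controller cannot avoid it by abandoning an unlucky round.

**Proposition 5.** *The value of this game at $p$ is $f(\lambda)$.*

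*Proof.* Consider a round that starts with an unabsorbed token. Suppose the controller writes $w$ and then plans $s$ bets on heads and $t$ bets on tails. The probabilities of winning and losing in this round are
$$W=\kappa\,p^sq^t\,(pq)^m g(w),\qquad L=\kappa\,p^sq^t\;\alpha\cdot b(w),\qquad\text{where }\alpha=(p^{-s}q^{-t},2^{-s},2^{-t}).$$
By Lemma 1, $\alpha\cdot c\ge\theta(p)$ for all $c\in R$. Lemma 2(2) gives $\alpha\cdot b(w)\ge\theta(p)g(w)$, that is,
$$L\ge\frac{1-f(\lambda)}{f(\lambda)}\,W.\tag{1}$$

For the upper bound it suffices to treat deterministic controllers, since randomised ones are mixtures of these. Condition on the letters and coins up to the end of a writing phase, and on the token being unabsorbed when that round began. The round stops at the first wrong bet, so the controller's plan is now a fixed sequence of bets. If the sequence is finite, (1) holds as shown. If it is infinite, the round cannot be won, and (1) is trivial. A writing phase that never ends yields neither a win nor a loss.

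Summing over rounds and histories gives $\Pr(\mathsf{lose})\ge\frac{1-f(\lambda)}{f(\lambda)}\Pr(\mathsf{win})$. The two probabilities add up to at most 1, so $\Pr(\mathsf{win})\le f(\lambda)$.

For the lower bound, let the controller use the same $w,s,t$ in every round, with $g(w)>0$. It wins with probability $W/(W+L)$. By Lemma 1 and Lemma 2(1), the ratio $L/W$ can be made arbitrarily close to $(1-f(\lambda))/f(\lambda)$. ∎

Propositions 4 and 5 complete the proof of Theorem 2.

### 5.3 Consequences

**Corollary 1.** *The sets $\{\lambda:\mathrm{val}(\lambda)=1\}$ are exactly the effective $G_\delta$ subsets of $(0,\infty)$. A two-player system can be computed from the set.*

*Proof.* The set is the intersection of the sets $\{\mathrm{val}>1-1/k\}$, which are uniformly effectively open. Conversely, given $\bigcap_{k\ge1}U_k$, apply Theorem 2 to $f=\frac12+\sum_{k\ge1}2^{-k-1}\mathbf 1_{U_k}$ with $m=1$. ∎

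**Corollary 2.** *The existence problem for distributed IMCs is $\Sigma^1_1$-complete, and the value problem is $\Pi^0_2$-complete. Hardness holds for two players and threshold 1.*

*Proof.* Membership follows from Proposition 1. For $P\subseteq\mathbb N$, let $A_e=(0,\infty)$ if $e\in P$, and $A_e=\emptyset$ otherwise. If $P$ is $\Sigma^1_1$, these sets are uniformly effectively analytic. If $P$ is $\Pi^0_2$, they are uniformly effective $G_\delta$. Apply Theorem 1 or Corollary 1, and take $\lambda=1$. ∎

## 6 Discussion and Conclusion

We have determined how almost-sure winning and the value can depend on the speed of one module. This bears on the approximation of delays. One reason given in [11] for working with exponential delays is that they can be combined to approximate other continuous distributions. Our results leave the theorems of [11] intact, but show that answers need not survive an approximation. By Theorem 2, there is a two-player system with value $1/100$ at $\lambda=1$ and value $1$ at every other speed.

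Weaker forms of parameter dependence are well known. In fully observable parametric Markov decision processes, the parameter sets defined by reachability thresholds are semialgebraic [12]. The language of a probabilistic Büchi automaton can depend on its exact probabilities [1]. Gimbert and Oualhadj [9] give a probabilistic automaton that has value 1 exactly when a parameter exceeds $1/2$. Chadha, Sistla and Viswanathan [4] show that isolation of cut-points is $\Sigma^0_2$-complete, which anticipates the value part of Corollary 2.

The closest analogues of Theorem 2 that we know concern the simulation of one coin by another. Keane and O'Brien [13] show that a function $f:(0,1)\to(0,1)$ can be simulated exactly when it is continuous and both $f$ and $1-f$ are bounded below by a power of $\min(p,1-p)$. Mossel and Peres [16] show that finite automata simulate exactly the rational functions over $\mathbb Q$ among these. In our setting, one optimising player takes a finite system from rational to lower semicomputable functions.

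Several ingredients of our proofs come from earlier work. Asking two agents for tiles at nearby positions goes back to Bernstein et al. [2]. Related consistency tests appear in [3,11] and, for asynchronous processes, in [8]. Pontiggia et al. [17] prove threshold undecidability for independent discrete-time agents with a joint temporal objective. The link between tilings and $\Sigma^1_1$ is due to Harel [10]; see also Finkel [6]. Lemma 2 builds on Freivalds' equality test [7] and on Condon and Lipton's use of repeated computations [5]. Restarting inconclusive rounds is also standard in that literature.

Two questions remain. The target in Theorem 1 relates the states of both modules. Does the characterisation hold for two players who may synchronise but have a single absorbing target state? Also, we treat the value and its attainment separately. Which pairs of a value function and a set of speeds at which it is attained can occur together?

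## A Proof of Proposition 1

**Finite horizons.** A *skeleton* is a finite initial sequence of global states, commitments and transitions that obeys the rules of Section 2.1, with the times omitted. It is *successful* if its last transition is a delay transition out of a state in $T$, and no earlier one is. Up to a null set, $\Diamond T$ is the disjoint union, over successful skeletons $\pi$, of the events that the play begins with $\pi$.

Let $\pi$ have $v$ delay transitions, with rates $\rho_1,\dots,\rho_v$, taken from global states with total rates $E_1,\dots,E_v$. All these numbers are affine in $\lambda$. With $u_0=0$, the probability of completing $\pi$ before time $k$ is
$$\int_{0<u_1<\dots<u_v<k}\ \prod_{i=1}^v\rho_ie^{-E_i(u_i-u_{i-1})}\ \prod_l\sigma(h_l(u))(c_l)\ du.\tag{2}$$
Here $c_l$ runs through the commitments made in $\pi$, and $h_l(u)$ is the local history at which $c_l$ is made. Let $P_k(\sigma,\lambda)$ be the sum of (2) over the finitely many successful skeletons with at most $k$ transitions. Then $P_k(\sigma,\lambda)$ increases to $\Pr^\sigma_\lambda(\Diamond T)$.

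**A distance on profiles.** The *type* of a local history consists of its player, its untimed content, and the information which time stamps are zero and which coincide. The histories of a type with $\ell$ distinct positive times form a copy of $\Delta_\ell$. Enumerate the types, and give the $i$th the measure $2^{-i}e^{-s_\ell}ds$, or mass $2^{-i}$ if $\ell=0$. Call the resulting finite measure $\nu$, and put
$$d(\sigma,\sigma')=\int\|\sigma(h)-\sigma'(h)\|_1\,d\nu(h).$$
This pseudometric is complete. Indeed, a sequence with summable successive distances converges almost everywhere, and the limit extends to a profile.

For fixed $k$ and $\lambda$, the function $P_k(\cdot,\lambda)$ is Lipschitz for $d$. To see this, note that the first product in (2) is bounded and the factors of the second lie in $[0,1]$. Moreover, $h_l(u)$ has a fixed type, and its positive times are a fixed subset of the $u_i$. So the image under $h_l$ of Lebesgue measure on the bounded domain of integration is at most a constant times $\nu$.

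Call a profile *simple* if it takes constant rational values on finitely many rational boxes within finitely many types, and takes the first available commitment elsewhere. Simple profiles are dense and can be enumerated. Their distances are computable reals, and for simple $\sigma$ the function $P_k(\sigma,\cdot)$ is computable, uniformly in all the data.

**Item 1.** By density and continuity, $\mathrm{val}(\lambda)$ is the supremum of $P_k(\sigma,\lambda)$ over all $k$ and all simple $\sigma$.

**Item 2.** If there is no successful skeleton, then $\mathrm{val}\equiv0$. Otherwise fix one, and let each player make the commitments it makes there, in order, for as long as possible. The play begins with this skeleton with probability $\prod_i\rho_i/E_i$. For constants $c,C>0$ we have
$$\rho_i\ge c\min(1,\lambda)\ge \frac{c\lambda}{1+\lambda},\qquad E_i\le C(1+\lambda).$$
Each factor is thus at least $(c/C)\lambda/(1+\lambda)^2$. Since $\lambda/(1+\lambda)^2\le1/4$, a larger exponent absorbs the constants.

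**Item 3.** We show that $\lambda\in\mathrm{Win}_r$ if and only if there are simple profiles $\sigma^1,\sigma^2,\dots$ and integers $k_1,k_2,\dots$ such that
$$d(\sigma^l,\sigma^{l+1})\le2^{-l}\quad\text{and}\quad P_{k_i}(\sigma^l,\lambda)\ge r-2^{-i}\qquad\text{for all }i\le l.\tag{3}$$
If $\sigma$ attains at least $r$, choose $k_i$ with $P_{k_i}(\sigma,\lambda)>r-2^{-i}$, and then choose each $\sigma^l$ close enough to $\sigma$. Conversely, (3) gives a limit profile $\sigma$ with $P_{k_i}(\sigma,\lambda)\ge r-2^{-i}$ for all $i$.

Code the two sequences by a point $y\in\mathbb N^{\mathbb N}$. The pairs $(\lambda,y)$ that violate (3) form an effectively open set. ∎

## B Proof of Proposition 2

Fix a computable sequence $(U_i,v_i)_{i\ge1}$ of rational open intervals, possibly empty, and finite words over $\mathbb N$ that describes $A$. That is, $x\in A$ if and only if there is a *witness* $y\in\mathbb N^{\mathbb N}$ such that, for every $i$, either $x\notin U_i$ or $v_i$ is not a prefix of $y$.

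**Certificates.** A *certificate* is an empty, finite or infinite sequence of *stages* $(y_k,I_k,n_k)$, for $k=1,2,\dots$. Here $y_k,n_k\in\mathbb N$, and $I_k=[a_k,b_k]$ has rational endpoints $0<a_k<b_k$. With $n_0=1$, every stage must satisfy:

- **(C1)** $b_k-a_k\le1/k$, and $I_k\subseteq I_{k-1}$ if $k\ge2$;
- **(C2)** there is no $i\le k$ such that $I_k\subseteq U_i$ and $v_i$ is a prefix of $y_1\cdots y_k$;
- **(C3)** $n_k\ge(k+1)n_{k-1}$, and $y_k$ and the numerators and denominators of $a_k,b_k$ are at most $\sqrt{n_k}$.

A certificate *produces* the sets
$$X=\{n_1,n_2,\dots\},\qquad Y=\mathbb N\cap\bigcup_k[a_kn_k,b_kn_k].$$
By (C3), every number contributed by stage $k$ is at least $\sqrt{n_k}>1$.

Let $\mathcal K_N$ be the set of certificates in which all $n_k\le N^2$. It is finite and computable from $N$. Deleting the stages with $n_k>N^2$ from any certificate gives a member of $\mathcal K_N$, and does not change $X$ or $Y$ on $[0,N]$.

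Consequently, a pair $(X,Y)$ is produced by a certificate if and only if, for every $N$, some member of $\mathcal K_N$ produces a pair that agrees with it on $[0,N]$. For the "if" direction, these members form the finite nonempty levels of a tree under deletion of stages. König's lemma gives an infinite branch, and its union is a certificate producing $(X,Y)$.

**The tiling system.** Write $(X,Y)$ as an infinite word over $\{0,1\}^2$. Take a deterministic Turing machine that starts with this word on its one-way infinite tape, tests $N=1,2,\dots$ as above using extra tracks, and halts at the first failure. It runs forever exactly on the pairs produced by certificates. All these words begin with $(0,0)(0,0)$.

We use the usual encoding of computations by tiles. A configuration is written with the control state attached to the scanned cell. The next content of a cell is then a function $\mathrm{next}(l,c,r)$ of its content $c$ and the contents $l,r$ of its neighbours. A marker $\vdash$ serves as the left neighbour of cell 0.

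A tile is a tuple $(l,c,r,\beta)$ with $\beta\in\{0,1\}$. Only $l$ may be $\vdash$, the entry $c$ must not contain the halting state, and $r$ must be an input symbol if $\beta=1$. Then:

- the seed is $(\vdash,(q_0,(0,0)),(0,0),1)$, where $q_0$ is the initial control state;
- $H$ requires $l'=c$, $c'=r$ and $\beta'=\beta$;
- $V$ requires $c'=\mathrm{next}(l,c,r)$ and $\beta'=0$, and that $l'$ is $\vdash$ whenever $l$ is;
- $F_j$ contains the tiles whose entry $c$ is an input symbol with $j$th bit 1.

In a tiling, the bottom row is an initial configuration and, by induction, row $k$ is the configuration after $k$ steps. Conversely, every infinite computation gives a tiling. So the meeting sets are exactly the sets $X\times Y$ produced by certificates. The empty certificate shows that a tiling exists.

**Item 1.** Let $\lambda\in A$ have witness $y$. Choose intervals $I_k$ that satisfy (C1) and contain $\lambda$ in their interiors. Then (C2) holds.

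Let $J_n$ be the second coordinate of the walk when its first coordinate reaches $n$. From any starting point, $J_n/n\to\lambda$ almost surely. Choose $n_k$ so large that (C3) holds and
$$\Pr(J_{n_k}/n_k\in I_k)\ge1-1/k$$
from every starting point in $\{0,\dots,k\}^2$. From any fixed point, the walk then visits $X\times Y$ with probability at least $1-1/k$ for all large $k$, and hence with probability 1.

**Item 2.** Let $\lambda\notin A$ and fix a certificate. We first show that the walk almost surely visits $X\times Y$ only finitely often. This is clear if the certificate is finite.

If it is infinite, the intervals $I_k$ shrink to a point $x>0$. By (C2), the sequence $(y_k)$ is a witness for $x$. Thus $x\in A$, and so $x\ne\lambda$. Let $(n_k,j)\in X\times Y$, where $j$ is contributed by stage $l$. By (C1) and (C3),
$$\frac j{n_k}\le\frac{b_1}{k+1}\ \text{ if }l<k,\qquad\frac j{n_k}\in I_k\ \text{ if }l=k,\qquad\frac j{n_k}\ge a_1(k+2)\ \text{ if }l>k.$$
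For large $k$, all three ranges avoid a fixed neighbourhood of $\lambda$. Along the walk, almost surely, the first coordinate tends to infinity and the ratio of the second to the first tends to $\lambda$. So there are finitely many visits.

The set $X$ has infinite complement. Hence the walk almost surely reaches a point $(i,j)$ with $i\notin X$ after which it never visits $X\times Y$. By countability and the Markov property, there is a fixed point $(i,j)$ with $i\notin X$ from which the walk avoids $X\times Y$ with positive probability.

The path from the origin straight to $(i,0)$ and then straight to $(i,j)$ has positive probability. It avoids $X\times Y$, because $0\notin Y$ and $i\notin X$. ∎

## C Proofs of Lemmas 1 and 2

### C.1 Proof of Lemma 1

For $r>0$, we have $\theta(p)<r$ if and only if $f(p/q)>(pq)^m/((pq)^m+r)$. This is an effectively open condition on $(p,r)$. As $\theta<1$, we obtain an r.e. set $\mathcal W$ of pairs $(I,r)$, with $I\subseteq(0,1)$ a rational open interval and $r\in(0,1]$ rational, such that
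$$\theta(p)=\inf\{r:(I,r)\in\mathcal W,\ p\in I\}.$$

Write $\Phi_c(p,s,t)=c_0p^{-s}q^{-t}+c_12^{-s}+c_22^{-t}$. Put $c\in\mathbb Q_{>0}^3$ into $R$ if $c_1,c_2\ge1$ and there is $(I,r)\in\mathcal W$ such that, for all $s,t\in\mathbb N_0$,
$$\Phi_c(\cdot,s,t)\ge r\ \text{ on }(0,1),\qquad\Phi_c(\cdot,s,t)\ge1\ \text{ on }(0,1)\setminus I.\tag{4}$$

Condition (4) is decidable. It holds automatically if $s=0$ or $t=0$. It also holds if $s,t\ge1$ and $s+t\ge1/c_0$, because $p^{-s}q^{-t}\ge\binom{s+t}{s}\ge s+t$. What remains is a finite set of polynomial inequalities in $p$. So $R$ is r.e. By (4), $\Phi_c\ge\theta$ for every $c\in R$.

For the converse inequality, fix $(I,r)\in\mathcal W$, $p_0\in I$ and $\varepsilon>0$, and let $q_0=1-p_0$. It suffices to find $c\in R$ and $s,t$ with $\Phi_c(p_0,s,t)\le(1+\varepsilon)^2r$.

The function $\psi(u,v)=p_0^{-u}q_0^{-v}+2^{-u}+2^{-v}$ on $\mathbb Z^2$ has finite sublevel sets, so it attains a minimum $\gamma>0$. For $N\in\mathbb N$, put
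$$i=\lfloor Np_0\rfloor,\qquad j=N-i,\qquad c^N=(p_0^iq_0^j,\,2^i,\,2^j).$$
With $s=i+u$ and $t=j+v$, we have
$$\Phi_{c^N}(p,s,t)=\Big(\frac{p_0}p\Big)^i\Big(\frac{q_0}q\Big)^jp^{-u}q^{-v}+2^{-u}+2^{-v}.\tag{5}$$
In particular, $\min_{s,t}\Phi_{c^N}(p_0,s,t)=\gamma$ for large $N$.

We need one estimate. Let $\mathrm{KL}(a\|p)=a\ln\frac ap+(1-a)\ln\frac{1-a}{1-p}$. Fix an integer $K\ge0$, and put $N'=N-2K$ and $a=(i-K)/N'=p_0+O(1/N)$. Then, uniformly in $p$,
$$\ln\Big[\Big(\frac{p_0}p\Big)^{i-K}\Big(\frac{q_0}q\Big)^{j-K}\Big]=N'\big(\mathrm{KL}(a\|p)-\mathrm{KL}(a\|p_0)\big)\ge2N'(a-p)^2-O(1/N).\tag{6}$$
This uses Pinsker's inequality and the bound $\mathrm{KL}(a\|p_0)\le(a-p_0)^2/(p_0q_0)$.

*Claim. Suppose that (5) stays bounded along a sequence of arguments $(p_N,u_N,v_N)$ with $N\to\infty$. Then $p_N\to p_0$, and the lower limit of (5) is at least $\gamma$.*

The last two terms of (5) give $u_N,v_N\ge-K$ for some $K\ge0$. The first term is then at least $(p_0q_0)^K$ times the bracket in (6). Since it is bounded, $p_N\to p_0$. Next, (6) with $K=0$ gives $(p_0/p_N)^i(q_0/q_N)^j\ge1-O(1/N)$. So $p_N^{-u_N}q_N^{-v_N}$ is bounded, and hence $u_N$ and $v_N$ are bounded. Therefore (5) is at least $\psi(u_N,v_N)-o(1)$, which proves the claim.

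By the claim, for all large $N$ we have $\Phi_{c^N}\ge\gamma/(1+\varepsilon)$ everywhere, and $\Phi_{c^N}\ge\gamma/r$ whenever $p\notin I$. Choose a rational vector $c$ that satisfies, coordinatewise,
$$(1+\varepsilon)\frac r\gamma\,c^N\le c\le(1+\varepsilon)^2\frac r\gamma\,c^N.$$
Then (4) holds, and $c_1,c_2\ge1$ if $N$ is large. So $c\in R$ and $\min_{s,t}\Phi_c(p_0,s,t)\le(1+\varepsilon)^2r$. ∎

### C.2 Proof of Lemma 2

**A counter machine.** We use a nondeterministic machine whose counters range over $\mathbb Z$ and start at 0. A transition increments a counter, decrements it, tests it for zero, emits one of the symbols $0,1,2,3$, or does nothing. A *path* is a sequence of transitions from the initial to the final control state. It is *valid* if every zero test is made on a counter with value zero. Let $n_k(u)$ be the number of times the path $u$ emits $k$.

From $R$ we can compute such a machine whose valid paths give exactly the vectors $(n_0,n_1,n_2,n_3)$ with $n_3>0$ and $(n_0,n_1,n_2)/n_3\in R$. Start from an ordinary counter machine [14] that guesses the four numbers, emitting symbols as it does so, and then semidecides membership.

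Replace each test $x>0$ using an auxiliary counter $x'$ with value 0. Transfer one or more units from $x$ to $x'$ and test $x=0$. Then transfer any number of units back and test $x'=0$. Finally, let the machine empty its counters before it stops, and let every path end with zero tests of all counters.

**Weights of a path.** For a path $u$, put
$$o_k(u)=n_k(u)\,2^{-|u|}\le1,\qquad e(u)=\prod_{\text{zero tests in }u}\frac{4^{\delta}+4^{-\delta}}2.$$
Here $\delta$ is the net change of the tested counter since its previous test, or since the start. A path is valid exactly when every $\delta$ is 0. So $e(u)=1$ for valid paths, and $e(u)\ge2$ for all other paths.

These functions are computed by weighted automata. For $o_k$, the automaton guesses one emission of $k$ and gives every letter weight $1/2$. For $e$, it stores a sign $\epsilon=\pm1$ for each counter. This sign is chosen afresh, with weight $1/2$ for each value, at the start and after each test of that counter. Increments have weight $4^{\epsilon}$ and decrements have weight $4^{-\epsilon}$.

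**The series.** Let $\Gamma$ consist of the transitions and a separator $\#$. For $w=u_1\#\cdots u_\ell\#$, where $\ell\ge1$ and all $u_i$ are paths, define
$$g(w)=\sum_io_3(u_i),\qquad b_0(w)=\sum_io_0(u_i)+\prod_ie(u_i),\qquad b_k(w)=\sum_io_k(u_i)\quad(k=1,2).$$
On all other words, let the four functions be 0.

These functions are series. The format of $w$ is checked by a deterministic automaton run in parallel. A sum over blocks is computed by guessing one block and giving the others weight 1. The product is computed by restarting after each $\#$. Two series are added by taking the disjoint union of their automata.

**Item 1.** Take a valid path $u$ for $c$, and let $w=(u\#)^\ell$. Then
$$\frac{b(w)}{g(w)}=c+\Big(\frac1{\ell\,o_3(u)},0,0\Big),$$
which tends to $c$ as $\ell\to\infty$.

**Item 2.** A valid block $u$ satisfies $(o_0,o_1,o_2)(u)=o_3(u)\,c$ for some $c\in R$. It therefore contributes at least $\vartheta\,o_3(u)$ to the sums in $\alpha\cdot b(w)$. If there are $j$ invalid blocks, they contribute at most $j$ to $\vartheta\,g(w)$. This is covered by the product term, since $\alpha_0\prod_ie(u_i)\ge2^j\ge j$. ∎
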